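\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Cost of Predicting Gradient Descent\\ is the Square of its Path Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a smooth convex function that attains its minimum, gradient descent (GD) and gradient flow (GF) converge to a minimizer. We determine how hard it is, in the worst case, to say which one. Let $\zeta$ be the path length and $R$ the initial distance to the optimal set. In one query, a predictor may minimize the objective plus any convex function of its choice. We prove that: (a) $\mathcal O(\zeta^2/\eps^2)$ queries locate the limit to within $\eps$, whatever the dimension and the conditioning; (b) this bound is optimal up to a constant for randomized predictors, and the exponent $2$ cannot be lowered even in dimension polylogarithmic in $\zeta/\eps$; (c) the nearest minimizer is always within $R$ of the limit, but for large dimension $d$, achieving error $0.99R$ takes more than $2^{d^{1/5}}$ queries, even when the optimal set is given. The lower bounds are unconditional. They come from convex functions whose gradient curves reconstruct a secret from exponentially many small shares.
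\end{abstract}

\section{Introduction}

An overparameterized learning problem has many minimizers, and the model that is learned is the one at which the training curve happens to end. For least squares this point is known in advance: it is the minimizer nearest to the initialization. In their study of path lengths, \citet[Section~3]{gupta} point out that this fails for general convex functions, and their bound for that class is stated in terms of the unknown limit. This raises a basic question. Can the limit be found, even roughly, without following the curve?

There are good reasons to expect so. Convex minimization is tractable, the dynamics never amplify an error, and the nearest minimizer is never off by more than the initial distance to the optimal set. We show that nevertheless no efficient method improves on that crude guarantee by even one percent. We also show that the quantity which governs the cost of prediction is the path length.

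We consider an objective $f:\Real^d\to\Real$, an initial point $x_0$, and the two update rules
\[
\text{GF:}\quad \dot x_t=-\nabla f(x_t),\qquad\qquad
\text{GD:}\quad x_{i+1}=x_i-\eta\nabla f(x_i).
\]
Their path lengths are $\zeta=\int_0^\infty\norm{\dot x_t}\,dt$ and $\zeta=\sum_{i\ge0}\norm{x_{i+1}-x_i}$, and in both cases the limit is denoted by $x_\infty$. All theorems and corollaries below hold for both rules.

\subsection{Notation and Assumptions}

Norms are Euclidean and $\Pi_K$ is the projection onto a closed convex set $K$. The objective $f$ is convex, has $L$-Lipschitz gradients, and has a nonempty optimal set $X^*$ with optimal value $f^*$. The step-size satisfies $0<\eta\le1/L$. We write $R=\dist(x_0,X^*)$.

We use the following standard facts. Along either curve $f$ is non-increasing, and $x_\infty$ exists and belongs to $X^*$. The lengths of the GD steps are non-increasing. For every $z\in\Real^d$,
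\begin{equation}\label{eq:fejer}
\tfrac{d}{dt}\norm{x_t-z}^2\le2\bigl(f(z)-f(x_t)\bigr),\qquad
\norm{x_{i+1}-z}^2\le\norm{x_i-z}^2+2\eta\bigl(f(z)-f(x_{i+1})\bigr).
\end{equation}
Taking $z=\Pi_{X^*}(x_0)$ gives the crude guarantee mentioned above:
\begin{equation}\label{eq:trivial}
\norm{x_\infty-\Pi_{X^*}(x_0)}\le R.
\end{equation}
To separate the cost of prediction from the cost of optimization, we use an oracle that makes optimization free.

\begin{definition}[Query]\label{def:query}
A query is a proper closed convex function $\varphi:\Real^d\to\Real\cup\{\infty\}$ with bounded sub-level sets. The answer is the least-norm minimizer $x$ of $f+\varphi$, together with $f(x)$ and $\nabla f(x)$.
\end{definition}

The indicator function of a point gives the usual gradient oracle, a quadratic gives an exact proximal step, and the indicator function of a large ball gives an exact global minimizer.

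\begin{definition}[Prediction complexity]
$Q_d(Z,\eps)$ is the least number of queries with which a randomized algorithm, given $x_0$ (and $\eta$), can output a point within $\eps$ of $x_\infty$ with probability at least $2/3$, for every instance in $\Real^d$ with $R\le1$ and $\zeta\le Z$.
\end{definition}

Table~\ref{table} lists our bounds on this quantity.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Result}&\textbf{Regime}&\textbf{Upper bound}&\textbf{Lower bound}\\
\hline\hline
Theorem~\ref{thm:upper}, Corollary~\ref{cor:length}(a)&$d\ge\Lambda^{c}$&$\mathcal O(\Lambda)$&$\Omega(\Lambda)$\\
\hline
Theorem~\ref{thm:upper}, Corollary~\ref{cor:length}(b)&$d\ge(\log\Lambda)^{3/c}$&$\mathcal O(\Lambda)$&$\Lambda^{1-c-o(1)}$\\
\hline
Corollary~\ref{cor:dim}&$Z=\infty$, $\eps<1$ fixed&$2^{\mathrm{poly}(d)}$&$2^{d^{1/5}}$\\
\hline
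\end{tabular}
\caption{Queries needed to predict the limit of GF or GD. Here $\Lambda=(Z/\eps)^2$, the constant $c\in(0,1/2)$ is arbitrary, and $\eps$ is bounded away from $1$. For $\eps=1$ the nearest minimizer is a valid prediction.}
\label{table}
\end{table}

\subsection{Prior Work}

\citet{manselli} and \citet{daniilidis} bound the length of convex GF curves in terms of the dimension, and \citet{gupta} extend this to GD. We use these results in the following form \citep[Theorem~15]{gupta}:
\begin{equation}\label{eq:gbr}
\zeta\le C_d\norm{x_0-x_\infty},\qquad\text{with $C_d=2^{2d\log d}$ for GF and $C_d=2^{10d^2}$ for GD.}
\end{equation}
We understand that exponentially long GF curves have been found in unpublished work of Angel, Bubeck, Merch\'an and Nazarov, and we do not claim the existence of long curves as new. A long curve alone does not make prediction hard, since a unique minimizer is found in one query.

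The limit has been characterized for special losses \citep{gunasekar,soudry}. For general convex losses, \citet{dauber} rule out characterizations by broad classes of regularizers, which leaves open whether some other procedure finds the limit quickly. \citet{chatz} prove PSPACE-hardness for online gradient descent, where the loss changes from step to step. Oracle lower bounds in optimization \citep{ny,trap} concern finding \emph{some} near-optimal or near-stationary point, a task that is trivial in our model. We know of no earlier superpolynomial lower bound for locating the limit of a convex gradient curve to constant relative accuracy when the optimal set is known.

Our predictor is the ball-proximal method of \citet{carmon} and \citet{grunt}. Its termination time and its own path length are studied by \citet{richtarik}. We compare its output with the limit of GF and GD. The argument is close to the analysis of the catching-up algorithm by \citet{moreau}, with the length of a single curve replacing the variation of a moving set.

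The lower bound draws on several known ideas. These are the secret sharing scheme of \citet{shamir}, iterated with the same error accounting as the sum-check protocol \citep{lfkn}; the continuous interpolation of a contraction in a larger space \citep{alexander}; rotation by many small projections, as in \citet{hundal}; and the construction of convex functions from nested convex sets, as in \citet{bolte}. Lemma~\ref{lem:frame} is a variant of the polylogarithmic bound on the approximate rank of the greater-than matrix \citep{alon}. We prove everything that we need from these sources.

\subsection{Organization}
\begin{enumerate}
\item Section~\ref{sec:upper} shows that every path length bound yields a predictor.
\item Section~\ref{sec:lower} states our main result, Theorem~\ref{thm:lower}, and derives lower bounds in terms of the path length and the dimension.
\item Section~\ref{sec:discussion} discusses limitations and open questions. Complete proofs are in the appendices.
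\end{enumerate}

\section{Prediction Takes $\mathcal O(\zeta^2/\eps^2)$ Queries}\label{sec:upper}

Fix a radius $h>0$ and consider the iteration
\begin{equation}\label{eq:ball}
y_{k+1}\in\argmin\{f(y):\norm{y-y_k}\le h\},
\end{equation}
stopped as soon as $\nabla f(y_{k+1})=0$. Each step is one query. For GF we start at $y_0=x_0$. For GD we first run GD until its steps have length at most $h/4$.

\begin{theorem}\label{thm:upper}
Suppose $\zeta\le Z$ and $0<\eps\le Z$. The procedure above with $h=\eps^2/(4Z)$ returns a minimizer within $\eps$ of $x_\infty$ after at most $34(Z/\eps)^2$ queries.
\end{theorem}

\begin{proof}[Proof sketch]
Compare $y_k$ with the point of the curve that has the same function value. If the curve covers length $\ell_k$ between two consecutive levels, then the squared distance between the compared points grows by at most $2h\ell_k-h^2/2$. Summing this bounds both the final error and the number of steps. See Appendix~\ref{app:upper}.
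\end{proof}

The bound does not involve $d$, $L$, or the time that the curve takes to converge.

\section{Lower Bounds}\label{sec:lower}

All our lower bounds come from one construction with two parameters, a depth $J$ and a threshold $m$.

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1/2]$ there is a constant $C\ge1$ with the following property. Let $1\le J\le m$ and $d\ge CJ^3m^2\log^3(2m)$ be integers. There is a finite family of convex functions on $\Real^d$, with a common smoothness constant $L$, a common optimal set $X^*$ and a common initial point $x_0\notin X^*$, such that for GF and for GD with any $\eta\le1/L$:
\begin{enumerate}[label=(\alph*)]
\item every member of the family satisfies $\zeta^2\le(CJm)^JR^2$;
\item any randomized algorithm that knows the family, and makes fewer than $m^J/2$ queries to a uniformly random member, outputs a point within $(1-\delta)R$ of $x_\infty$ with probability at most $\delta$.
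\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Convex dynamics do not amplify perturbations, so a large hidden displacement has to be assembled from many small ones. Adding these up would not work, because a sum can be estimated by sampling. We make them the shares of a secret.

The secret is an element of $\F_q$ placed at the root of a tree of depth $J$. Each node shares its label among its $n=q-1$ children using a random polynomial of degree below $m$. Fewer than $m^J$ leaves then reveal nothing about the root. We store a label as a multiple of a basis vector of $\Real^q$. Two sharings of different labels disagree at almost all the children, so the map that replaces $n$ shares of norm $a$ by their decoded label, with norm $a\sqrt{n-2m}$, is non-expansive. We carry out this map with almost no loss by a sequence of projections. If $n\gg Jm$, then $n^J$ leaves of norm $n^{-J/2}$ produce a root of norm almost $1$.

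A depth-first traversal needs storage for only $Jn+1$ labels. However, reusing storage brings the curve back towards places it has left, which gradient curves of convex functions cannot do. We make these violations small by giving each node its own coset of the code, and cancel them with a short auxiliary curve that behaves like Brownian motion but lives in low dimension. The result is a sequence of projections onto nested convex sets, each of which depends on at most one leaf. Finally, we turn the sets into a smooth convex function that depends, near any point, on at most two leaves. See Appendix~\ref{app:lower}.
\end{proof}

\subsection{An $\Omega(\zeta^2/\eps^2)$ Lower Bound}

Taking $m$ much larger than $J$ shows that Theorem~\ref{thm:upper} is sharp, and that low dimension does not help.

\begin{corollary}\label{cor:length}
Fix $\delta\in(0,1/2]$ and $c\in(0,1/2)$. Let $0<\eps\le1-\delta$ and $\Lambda=(Z/\eps)^2$. As $\Lambda\to\infty$:
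\begin{enumerate}[label=(\alph*)]
\item if $d\ge\Lambda^c$, then $Q_d(Z,\eps)=\Theta(\Lambda)$;
\item if $d\ge(\log\Lambda)^{3/c}$, then $Q_d(Z,\eps)\ge\Lambda^{1-c-o(1)}$.
\end{enumerate}
\end{corollary}

\subsection{A $2^{d^{1/5}}$ Lower Bound for Beating the Nearest Minimizer}

Taking $m=J$ shows that the constant $1$ in \eqref{eq:trivial} is a sharp threshold.

\begin{corollary}\label{cor:dim}
For every fixed $\eps\in(0,1)$ and all sufficiently large $d$,
\[
2^{d^{1/5}}<Q_d(\infty,\eps)\le136\,C_d^2/\eps^2 ,
\]
with $C_d$ as in \eqref{eq:gbr}. The lower bound holds even for algorithms that are given $X^*$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\begin{remark}
The limit is also hard to certify. Take any function in the family of Theorem~\ref{thm:lower} and any set of fewer than $m^J/2$ points, chosen with full knowledge of the function. By Lemmas~\ref{lem:secret} and~\ref{lem:local}, every value of the secret occurs for some member that agrees with this function near all of those points. In contrast, a single point certifies optimality.
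\end{remark}

\section{Discussion}\label{sec:discussion}

Path length is a geometric quantity, but for convex functions it also has an exact algorithmic meaning. Its square, measured in units of the target accuracy, is the worst-case number of convex programs needed to predict the outcome of training. In particular, no description of the implicit bias of GD by polynomially many regularized problems can cover all smooth convex losses, even approximately.

Our hard functions are extremely ill-conditioned, and this is unavoidable. Suppose that a convex $f$ satisfies $\norm{\nabla f}^2\ge2\mu(f-f^*)$, and let $\kappa=L/\mu$. For GF, \eqref{eq:fejer} gives the standard estimates $\int_0^\infty t\norm{\dot x_t}^2dt=\int_0^\infty(f(x_t)-f^*)\,dt\le R^2/2$ and $f(x_t)-f^*\le R^2/(2t)$. The length before time $1/L$ is at most $R$. The length after time $1/\mu$ is at most $\sqrt{2(f(x_{1/\mu})-f^*)/\mu}\le R$ \citep[proof of Theorem~9]{gupta}. Applying Cauchy--Schwarz in between gives $\zeta\le(2+\sqrt{(\log\kappa)/2})R$. So $\mathcal O(\log(2\kappa))$ queries suffice for any fixed relative accuracy.

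Two questions remain open. The first is the correct power of $d$ in the exponent of Corollary~\ref{cor:dim}. The second is whether prediction to constant relative accuracy is hard for efficiently computable objectives. Our functions have exponentially many pieces, and our bounds count queries rather than time.

\begin{thebibliography}{99}\small
\bibitem[Alexander(1985)]{alexander} R.~Alexander. Lipschitzian mappings and total mean curvature of polyhedral surfaces I. \emph{Trans. Amer. Math. Soc.}, 288, 1985.
\bibitem[Alon et~al.(2013)]{alon} N.~Alon, T.~Lee, A.~Shraibman, and S.~Vempala. The approximate rank of a matrix and its algorithmic applications. \emph{STOC}, 2013.
\bibitem[Bolte and Pauwels(2022)]{bolte} J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.}, 195, 2022.
\bibitem[Bubeck and Mikulincer(2020)]{trap} S.~Bubeck and D.~Mikulincer. How to trap a gradient flow. \emph{COLT}, 2020.
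\bibitem[Carmon et~al.(2020)]{carmon} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.
\bibitem[Chatziafratis et~al.(2019)]{chatz} V.~Chatziafratis, T.~Roughgarden, and J.~R. Wang. On the computational power of online gradient descent. \emph{COLT}, 2019.
\bibitem[Daniilidis et~al.(2015)]{daniilidis} A.~Daniilidis, G.~David, E.~Durand-Cartagena, and A.~Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. \emph{J. Geom. Anal.}, 25, 2015.
\bibitem[Dauber et~al.(2020)]{dauber} A.~Dauber, M.~Feder, T.~Koren, and R.~Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. \emph{NeurIPS}, 2020.
\bibitem[Gruntkowska et~al.(2025)]{grunt} K.~Gruntkowska, H.~Li, A.~Rane, and P.~Richt\'arik. The ball-proximal (=``broximal'') point method: a new algorithm, convergence theory, and applications. Preprint, 2025.
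\bibitem[Gunasekar et~al.(2018)]{gunasekar} S.~Gunasekar, J.~Lee, D.~Soudry, and N.~Srebro. Characterizing implicit bias in terms of optimization geometry. \emph{ICML}, 2018.
\bibitem[Gupta et~al.(2021)]{gupta} C.~Gupta, S.~Balakrishnan, and A.~Ramdas. Path length bounds for gradient descent and flow. \emph{JMLR}, 22(68), 2021. arXiv:1908.01089.
\bibitem[Hundal(2004)]{hundal} H.~Hundal. An alternating projection that does not converge in norm. \emph{Nonlinear Anal.}, 57, 2004.
\bibitem[Lund et~al.(1992)]{lfkn} C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM}, 39, 1992.
\bibitem[Manselli and Pucci(1991)]{manselli} P.~Manselli and C.~Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geom. Dedicata}, 38, 1991.
\bibitem[Moreau(1977)]{moreau} J.-J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. \emph{J. Differential Equations}, 26, 1977.
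\bibitem[Nemirovski and Yudin(1983)]{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Richt\'arik and Li(2026)]{richtarik} P.~Richt\'arik and H.~Li. A sharper theory of ball-proximal optimization: convergence and radius selection. arXiv:2609.35147, 2026.
\bibitem[Shamir(1979)]{shamir} A.~Shamir. How to share a secret. \emph{Comm. ACM}, 22, 1979.
\bibitem[Soudry et~al.(2018)]{soudry} D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 19, 2018.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For GF let $t_0=0$, and for GD let $t_0=\lceil4Z/h\rceil$. The GD step lengths are non-increasing and sum to at most $Z$, so all steps from index $t_0$ on have length at most $h/4$. Set $y_0=x_{t_0}$.

Suppose that none of $y_1,\dots,y_K$ is a minimizer, and let $k<K$. By the optimality conditions for \eqref{eq:ball}, $\norm{y_{k+1}-y_k}=h$ and $y_k-y_{k+1}$ is a positive multiple of $\nabla f(y_{k+1})$. By convexity,
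\begin{equation}\label{eq:cut}
\inner{y_{k+1}-y_k,\,z-y_{k+1}}\ge0\qquad\text{whenever }f(z)\le f(y_{k+1}).
\end{equation}
For $1\le k\le K$, let $t_k$ be the last time (or index) $t\ge t_0$ with $f(x_t)\ge f(y_k)$. It exists because $f(y_0)\ge f(y_k)>f^*$, and it is non-decreasing in $k$. Let $E_k=\norm{x_{t_k}-y_k}$, and let $\ell_k$ be the length of the curve between $t_k$ and $t_{k+1}$.

Take $z=x_{t_{k+1}}$ for GF and $z=x_{t_{k+1}+1}$ for GD. Then $f(z)\le f(y_{k+1})$ and $\norm{z-x_{t_k}}\le\ell_k+h/4$. By \eqref{eq:fejer}, the distance from the curve to $y_{k+1}$ does not increase up to time $t_{k+1}$. Using this and then \eqref{eq:cut},
\begin{align*}
E_{k+1}^2\le\norm{x_{t_k}-y_{k+1}}^2
&=E_k^2-h^2+2\inner{y_{k+1}-y_k,\,y_{k+1}-x_{t_k}}\\
&\le E_k^2-h^2+2\inner{y_{k+1}-y_k,\,z-x_{t_k}}
\le E_k^2-h^2/2+2h\ell_k .
\end{align*}
Since $E_0=0$, summing gives $E_K^2+Kh^2/2\le2hZ$. So the iteration stops at some $y_{K+1}\in X^*$ with $K\le4Z/h$. By \eqref{eq:fejer} again,
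\[
\norm{x_\infty-y_{K+1}}\le\norm{x_{t_K}-y_{K+1}}\le\sqrt{2hZ}+h\le\eps/\sqrt2+\eps/4<\eps .
\]
The number of queries is at most $t_0+K+1\le8Z/h+2\le34(Z/\eps)^2$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Set $\sigma=\delta^2/100$. By Bertrand's postulate there is a prime $q$ such that $n=q-1$ lies in $[Jm/\sigma,\,4Jm/\sigma]$. For $0\le j\le J$ define
\[
M_j=\lceil1/\sigma\rceil\,n^{J-j},\qquad\theta_j=\frac{\pi}{2M_j},\qquad
N=\sum_{j=0}^Jn^jM_j=(J+1)\lceil1/\sigma\rceil\,n^J .
\]
These choices give
\begin{equation}\label{eq:params}
\frac mn\le\frac\sigma J,\qquad n^{-j}\theta_j=\frac{\pi(J+1)}{2N}\le\frac{\pi J}{N},\qquad\sum_{j=0}^JM_j\theta_j^2\le5\sigma .
\end{equation}

\subsection{Sharing a Secret on a Tree}

The nodes of depth $j\in\{0,\dots,J\}$ are the words $v=(v_1,\dots,v_j)$ over $\F_q^*=\F_q\setminus\{0\}$. The root is $\varnothing$, the leaves have depth $J$, and the children of an internal node $v$ are the words $vi$ with $i\in\F_q^*$. A \emph{sharing} $s$ assigns a label $s_v\in\F_q$ to every node so that each internal node $v$ has a polynomial $P_v$ of degree less than $m$ with
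\[
P_v(0)=s_v,\qquad P_v(i)=s_{vi}\quad(i\in\F_q^*).
\]
A uniformly random sharing is obtained by drawing $s_\varnothing$ uniformly, and then drawing the non-constant coefficients of all the $P_v$ uniformly and independently.

\begin{lemma}\label{lem:secret}
In a uniformly random sharing, the labels on any fixed set $S$ of fewer than $m^J$ leaves are jointly independent of $s_\varnothing$.
\end{lemma}

\begin{proof}
We use induction on the depth of the tree. At depth $0$ the set $S$ is empty. In general, call a child of the root heavy if at least $m^{J-1}$ leaves of $S$ lie in its subtree. Given the labels of the root and its children, the subtrees are independent random sharings with prescribed roots. By induction, the conditional law of the labels on $S$ depends only on the labels of the heavy children. There are at most $m-1$ of these. By polynomial interpolation their labels are jointly uniform, whatever the value of $s_\varnothing$.
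\end{proof}

To keep different nodes apart, we shift their labels by known amounts. For an internal node $v$ of depth $j$, let $Y_v(X)=\sum_{l=1}^jv_lX^{m+l-1}$. Put $\hat s_{vi}=s_{vi}+Y_v(i)$ and $\hat s_\varnothing=s_\varnothing$.

The \emph{memory} is an orthogonal sum of $Jn+1$ copies of $\Real^q$, called slots. The root has its own slot. A node $v$ of depth $j\ge1$ uses the slot indexed by $(j,v_j)$. Let $e_v(s)$ be the standard basis vector with index $\hat s_v$ in the slot of $v$. For internal $v$ let $c_v(s)=\sum_ie_{vi}(s)$, so that $\norm{c_v(s)}^2=n$. For any sharings $s,s'$ and internal nodes $v,v'$ of the same depth,
\begin{equation}\label{eq:overlap}
\inner{c_v(s),c_{v'}(s')}\le2m\qquad\text{unless $v=v'$ and $s_v=s'_v$.}
\end{equation}
Indeed, the inner product counts the points of $\F_q^*$ where $P_v+Y_v$ and $P'_{v'}+Y_{v'}$ agree. Outside the excluded case these polynomials are distinct, and their degrees are less than $m+J\le2m$.

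\subsection{Nearly Orthogonal Increments in Low Dimension}

\begin{lemma}\label{lem:frame}
For $N\ge2$ and $\nu\in(0,1)$ there are unit vectors $u_1,\dots,u_{N+1}$ in dimension $\mathcal O(\nu^{-2}\log^3N)$ whose partial sums $U_{k,l}=u_k+\dots+u_l$ satisfy $|\inner{u_k,U_{k+1,l}}|\le\nu$ for all $k<l$.
\end{lemma}

\begin{proof}
Let $H=\log(1+\pi N)$ and $W(\omega)=H(\omega+1/N)/\pi$. Then $1/(\pi W)$ is a probability density on $[0,\pi]$. Draw independent samples $\omega_1,\dots,\omega_I$ from it. For $1\le l\le N$ let $D_l(\omega)=\sum_{k=1}^l\cos k\omega$. We have $\mathbb E\,W=1$ and $\mathbb E\,WD_l=0$. Since $|D_l(\omega)|\le\min\{N,\pi/\omega\}$, both $W$ and $|WD_l|$ are at most $2H$. By Hoeffding's inequality and a union bound, for some $I=\mathcal O(\nu^{-2}H^2\log N)$ there is an outcome with
\[
\sum_iW(\omega_i)\ge I/2\qquad\text{and}\qquad\Bigl|\sum_iW(\omega_i)D_l(\omega_i)\Bigr|\le\nu I/2\quad\text{for all }l .
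\]
Let $u_k\in\Real^{2I}$ be the normalization of $\bigl(\sqrt{W(\omega_i)}\cos k\omega_i,\ \sqrt{W(\omega_i)}\sin k\omega_i\bigr)_{i\le I}$. Then $\inner{u_k,U_{k+1,k+l}}=\sum_iW(\omega_i)D_l(\omega_i)/\sum_iW(\omega_i)$, which proves the claim.
\end{proof}

We apply the lemma with $\nu=\sigma/J$. Expanding the square shows that $\norm{U_{k,l}}^2\le(1+2\sigma)(l-k+1)$.

The space $\Real^d$ is the orthogonal sum of the memory, two copies of the space from Lemma~\ref{lem:frame}, and any number of unused coordinates. We call the two copies the \emph{reservoir} and the \emph{clock}. The dimension needed is
\[
(Jn+1)q+\mathcal O(J^2\sigma^{-2}\log^3N)\le CJ^3m^2\log^3(2m),
\]
because $J\le m$ and $\log N=\mathcal O_\delta(J\log(2m))$.

In the clock, define $\gamma_k=4\sqrt{\sigma/N}\,\sum_{i=1}^k(u_i+u_{i+1})$ for $0\le k\le N$. For $1\le k<l\le N$, the four inner products obtained by pairing $u_k$ and $u_{k+1}$ with $U_{k+1,l}$ and $U_{k+2,l+1}$ are at least $-\nu$, $-2\nu$, $1-\nu$ and $-\nu$. Their sum is at least $1/2$. Hence
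\begin{equation}\label{eq:clock}
\inner{\gamma_k-\gamma_{k-1},\,\gamma_l-\gamma_k}\ge\frac{8\sigma}{N}\quad(l>k),\qquad\qquad\norm{\gamma_N}^2\le64\sigma(1+2\sigma)\le65\sigma .
\end{equation}
From now on, $u_i$ and $U_{k,l}$ denote vectors in the reservoir.

\subsection{Construction of the Curves}

Define amplitudes from the leaves upwards by
\[
b_J=n^{-J/2},\qquad a_j=b_j\cos^{M_j}\theta_j\quad(j\le J),\qquad b_j=a_{j+1}\sqrt{n-2m}\quad(j<J).
\]
Then $a_j^2\le n^{-j}$. By \eqref{eq:params} and $\cos^2\theta\ge1-\theta^2$,
\begin{equation}\label{eq:amp}
1\ge a_0^2=(1-2m/n)^J\prod_{j=0}^J\cos^{2M_j}\theta_j\ge1-7\sigma .
\end{equation}

List the nodes in depth-first order, with each node after its children. Fix a sharing $s$. A node $v$ of depth $j$ has a source $A_v$ and a target $B_v$:
\[
A_v=\begin{cases}b_Ju_i&\text{if $v$ is the $i$-th leaf in the list,}\\ a_{j+1}c_v(s)&\text{if $v$ is internal,}\end{cases}
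\qquad\qquad B_v=b_je_v(s).
\]
Writing $\theta=\theta_j$, let $(\xi_t,\psi_t)=\cos^t\theta\cdot(\cos t\theta,\sin t\theta)$ for $0\le t\le M_j$, and let
\[
\alpha_t=\xi_{t-1}-\xi_t=\cos^{t-1}\theta\,\sin\theta\,\sin t\theta,\qquad
\beta_t=\psi_t-\psi_{t-1}=\cos^{t-1}\theta\,\sin\theta\,\cos t\theta .
\]
Thus $0\le\alpha_t,\beta_t\le\theta_j$ and $\xi_{M_j}=\beta_{M_j}=0$. For $1\le t\le t'\le M_j$,
\begin{equation}\label{eq:turn}
\beta_t\psi_{t'}-\alpha_t\xi_{t'}=\cos^{t+t'-1}\theta\,\sin\theta\,\sin\bigl((t'-t)\theta\bigr)\ge0,\quad\text{with equality if $t'=t$.}
\end{equation}
The \emph{transfer} at $v$ consists of $M_j$ steps, of which the $t$-th adds $-\alpha_tA_v+\beta_tB_v$. In total it removes $A_v$ and deposits $a_je_v(s)$. Start from $w_0=b_JU_{1,n^J}$ and perform the transfers in the listed order. This defines $w_0(s),\dots,w_N(s)$, and we set
\[
p_k(s)=w_k(s)+\gamma_k .
\]
The initial point $x_0=p_0$ does not depend on $s$, and the final point is $p_N(s)=\gamma_N+a_0e_\varnothing(s)$.

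The depth-first order has the following consequence. At every time, the content of the slots of depth $j+1$ is a combination of the vectors $e_{vi}(s)$ for a \emph{single} node $v$ of depth $j$, with coefficients in $[0,a_{j+1}]$. Once the transfer at $v$ is over, this content is zero or belongs to a different node. In particular, all memory coordinates are always non-negative.

\subsection{Construction of the Nested Sets}

Let $0=k_0<k_1<\dots$ be the times that separate consecutive transfers, the last of which is $N$. Let $K_k(s)$ be the convex hull of the points
\[
p_l(s'),\qquad l\ge k,\quad s'\text{ any sharing},
\]
with one exception. If $k$ and $l$ both lie strictly inside the transfer at the same leaf $v$, then $p_l(s')$ is included only when $s'_v=s_v$.

These sets decrease with $k$. The sets $K_{k_i}$ do not depend on $s$. A set strictly inside the transfer at $v$ depends only on $s_v$ if $v$ is a leaf, and does not depend on $s$ otherwise.

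\begin{lemma}\label{lem:proj}
For every sharing $s$ and $1\le k\le N$, the projection of $p_{k-1}(s)$ onto $K_k(s)$ is $p_k(s)$.
\end{lemma}

\begin{proof}
Since $p_k(s)\in K_k(s)$, it suffices to show $\inner{p_k(s)-p_{k-1}(s),\,p_l(s')-p_k(s)}\ge0$ for every generating point $p_l(s')$ of $K_k(s)$. Let step $k$ be step $t$ of the transfer at a node $v$ of depth $j$. Write $w=w_k(s)$, $w'=w_l(s')$ and $\Delta=-\alpha_tA_v+\beta_tB_v$. By \eqref{eq:clock}, it is enough to prove
\begin{equation}\label{eq:goal}
\inner{\Delta,w'-w}\ge0\ \text{ if }l=k,\qquad\inner{\Delta,w'-w}\ge-2\pi\sigma/N\ \text{ if }l>k .
\end{equation}

\emph{Case 1: $v$ is internal.} Put $\chi=2ma_{j+1}^2$, so that $\norm{A_v}^2=\norm{B_v}^2+\chi$. The vector $\Delta$ is supported on the slots of $v$ and its children. There $w$ equals $\xi_tA_v+\psi_tB_v$, so \eqref{eq:turn} gives
\[
\inner{\Delta,w}=-\alpha_t\xi_t\chi\le0 .
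\]
Suppose first that $l$ is step $t'\ge t$ of the same transfer. Let $A',B'$ be the source and target of $v$ under $s'$. Then
\[
\inner{A_v,A'}\le\inner{B_v,B'}+\chi .
\]
This follows from Cauchy--Schwarz if $s'_v=s_v$, and from \eqref{eq:overlap} otherwise. As $\inner{B_v,B'}\ge0$ and $\xi_{t'}\le\xi_t$, we get from \eqref{eq:turn} that
\[
\inner{\Delta,w'}=-\alpha_t\xi_{t'}\inner{A_v,A'}+\beta_t\psi_{t'}\inner{B_v,B'}
\ge(\beta_t\psi_{t'}-\alpha_t\xi_{t'})\inner{B_v,B'}-\alpha_t\xi_{t'}\chi\ge\inner{\Delta,w}.
\]
This includes the case $l=k$.

Suppose next that $l$ belongs to a later transfer. In $w'$, the slots of depth $j+1$ are empty or hold children of one node $v'\ne v$, with coefficients at most $a_{j+1}$. So $\inner{A_v,w'}\le\chi$ by \eqref{eq:overlap}. Also $\inner{B_v,w'}\ge0$. By \eqref{eq:params},
\[
\inner{\Delta,w'-w}\ge-\theta_j\chi\ge-2(m/n)\,n^{-j}\theta_j\ge-2\pi\sigma/N .
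\]

\emph{Case 2: $v$ is the $i$-th leaf.} The reservoir component of $w'-w$ is $b_J\bigl((\xi'-\xi_t)u_i-V\bigr)$. Here $\xi'=\xi_{t'}$ and $V=0$ if $l$ is step $t'$ of the same transfer. Otherwise $\xi'=0$, and $V$ is a convex combination of $0$ and partial sums $U_{i+1,i'}$, so that $|\inner{u_i,V}|\le\nu$. Define $\psi'\ge0$ by $\inner{e_v(s),w'}=b_J\psi'$. Using $\alpha_t\xi_t=\beta_t\psi_t$,
\[
\inner{\Delta,w'-w}=b_J^2\bigl(\beta_t\psi'-\alpha_t\xi'+\alpha_t\inner{u_i,V}\bigr).
\]
If $l$ lies strictly inside the transfer at $v$, then so does $k$, and the definition of $K_k(s)$ forces $s'_v=s_v$. Hence $\psi'=\psi_{t'}$, and $\beta_t\psi'-\alpha_t\xi'\ge0$ by \eqref{eq:turn}. For all other $l$ we have $\xi'=0$, and the same inequality is immediate. The remaining term vanishes if $l=k$, and is always at least $-n^{-J}\theta_J\nu\ge-\pi\sigma/N$. This proves \eqref{eq:goal}.
\end{proof}

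\subsection{From Nested Sets to a Smooth Convex Function}

We suppress $s$ in the notation. Let $D$ be the diameter of $K_0$. For parameters $r>0$ and $0<\lambda\le r/4$, put $\rho=r/(2D+2(N+1)r)$ and
\[
g_k(x)=\dist(x,K_k)-(N-k)r,\qquad g=\max_{0\le k\le N}\rho^kg_k,\qquad
f(x)=\min_z\Bigl\{g(z)+\frac{\norm{x-z}^2}{2\lambda}\Bigr\}.
\]
We call $\rho^kg_k$ piece $k$, and say that it is active where it equals $g$. The function $g$ is convex, $1$-Lipschitz and non-negative, and it vanishes exactly on $K_N$. By the standard properties of the Moreau envelope, $f$ is convex, has $L$-Lipschitz gradients with $L=1/\lambda$, and has optimal set $X^*=K_N$. Moreover,
\begin{equation}\label{eq:moreau}
|f-g|\le\lambda/2,\qquad\norm{\nabla f}\le1,\qquad\nabla f(x)\in\partial g\bigl(x-\lambda\nabla f(x)\bigr),
\end{equation}
and the minimum defining $f(x)$ is attained within distance $\lambda$ of $x$.

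For $l>k$, nestedness gives $g_k+(l-k)r\le g_l\le g_k+D+Nr$. With the choice of $\rho$, this implies:
\begin{enumerate}[label=(P\arabic*)]
\item where $g_k\le0$, all earlier pieces are negative and hence inactive;
\item where $g_k\ge r$, all later pieces are at most half of piece $k$ and hence inactive.
\end{enumerate}

\begin{lemma}\label{lem:realize}
If $r$ is small enough, and then $\lambda$ is small enough, the following holds for every sharing. The GF curve of $f$ from $x_0$, and the GD curve with any $\eta\le\lambda$, satisfy
\[
\norm{x_\infty-p_N}\le\sigma,\qquad\zeta\le2\sum_{k=1}^N\norm{p_k-p_{k-1}} .
\]
\end{lemma}

\begin{proof}
There are finitely many sharings, so we may fix one.

\emph{The subgradient flow of $g$.} We construct points $z_0=p_0,z_1,\dots,z_N$ such that piece $k$ is active on $[z_{k-1},z_k]$. The clock moves at the first step, so $p_1\ne p_0$. For small $r$ we therefore have $g_0(p_0)<0$ and $g_1(p_0)\ge r$, and piece $1$ is active at $z_0$.

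Suppose that piece $k$ is active at $z_{k-1}$, and let $\bar z=\Pi_{K_k}(z_{k-1})$. Piece $k$ is affine on the segment $[z_{k-1},\bar z]$. An earlier piece $l$ is convex and is at most piece $k$ at both ends, since at $\bar z$ it equals $-\rho^l(N-l)r\le-\rho^k(N-k)r$. So it is at most piece $k$ on the whole segment.

If $k=N$, set $z_N=\bar z$. If $k<N$, then piece $k$ is negative at $\bar z$, so by convexity it is active exactly on a proper closed subsegment $[z_{k-1},z_k]$. By continuity some later piece is also active at $z_k$. Thus $0\le g_k(z_k)<r$ by (P2). It follows that $g_{k+1}(z_k)\ge r$, so by (P2) again this later piece is $k+1$, and the construction continues.

In all cases $\norm{z_k-\bar z}\le Nr$. Projections are non-expansive, so Lemma~\ref{lem:proj} gives
\begin{equation}\label{eq:close}
\norm{z_k-p_k}\le N^2r\qquad\text{for all }k .
\end{equation}
Let $z(t)$, $0\le t\le T$, traverse these segments in order, the $k$-th at speed $\rho^k$. Its velocity is the negative gradient of an active piece. So $-\dot z(t)\in\partial g(z(t))$ for almost every $t$, and $z(T)=z_N\in X^*$.

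\emph{Smoothing.} Keep $r$ fixed and let $\lambda\to0$. All estimates below are uniform in $\eta\le\lambda$. Let $x(t)$ be the GF curve of $f$, or the piecewise linear curve that passes through the $i$-th GD iterate at time $i\eta$. By \eqref{eq:moreau}, $-\dot x(t)$ is a subgradient of $g$ at a point within $2\lambda$ of $x(t)$. Both curves have speed at most $1$, so monotonicity of $\partial g$ gives $\frac d{dt}\norm{x(t)-z(t)}^2\le8\lambda$. Hence $\norm{x(t)-z(t)}\le\sqrt{8\lambda T}$ on $[0,T]$. By \eqref{eq:fejer}, after time $T$ the curve stays within $o(1)$ of $z_N$. So $x_\infty\to z_N$, and by \eqref{eq:gbr} the length of the curve after time $T$ tends to zero.

Let $[t,t']$ be the time interval in which $z$ traverses the $k$-th segment. Then $(t'-t)\bigl(g(z_{k-1})-g(z_k)\bigr)=\norm{z_k-z_{k-1}}^2$. On the other hand,
\[
\int_t^{t'}\norm{\dot x}^2\le2\bigl(f(x(t))-f(x(t'))\bigr)+\mathcal O(\lambda).
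\]
For GF this follows from the energy identity. For GD it follows from $f(x_i)-f(x_{i+1})\ge\frac\eta2\norm{\nabla f(x_i)}^2$ after rounding $t$ and $t'$ to multiples of $\eta$. The right side tends to $2(g(z_{k-1})-g(z_k))$. By Cauchy--Schwarz, the length of $x$ on $[t,t']$ is at most $\sqrt2\,\norm{z_k-z_{k-1}}+o(1)$. Summing over $k$ and using \eqref{eq:close} with $r$ small proves both claims.
\end{proof}

Fix such $r$ and $\lambda$, and write $f_s$ for the function built from $s$. The family in Theorem~\ref{thm:lower} is $(f_s)$, indexed by all sharings.

\begin{lemma}\label{lem:local}
For every $x\in\Real^d$ there is a set $S(x)$ of at most two leaves, not depending on $s$, such that $f_s=f_{s'}$ on the ball of radius $r/4$ around $x$ whenever $s$ and $s'$ agree on $S(x)$.
\end{lemma}

\begin{proof}
The functions $g_{k_i}$ do not depend on $s$. Let $i$ be the largest index with $g_{k_i}(x)\le-r/2$, or $i=0$ if there is none. Note that $k_i<N$, since $g_N\ge0$. Consider the ball of radius $r/2$ around $x$. By (P1), no piece before $k_i$ is active on it. If $k_{i+1}<N$, then $g_{k_{i+2}}(x)\ge g_{k_{i+1}}(x)+2r>3r/2$, because every transfer has at least two steps. By (P2), no piece after $k_{i+2}$ is then active on the ball. So on this ball $g$ is determined by the sets of at most two consecutive transfers. Let $S(x)$ consist of the leaves among the corresponding nodes. Since $\lambda\le r/4$, the values of $g$ on this ball determine $f$ on the ball of radius $r/4$.
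\end{proof}

\subsection{Path Length and Query Analysis}

\emph{Proof of (a).} The point $x^*=\Pi_{X^*}(x_0)$ lies in every $K_k$. By Lemma~\ref{lem:proj},
\[
\norm{p_k-p_{k-1}}^2\le\norm{p_{k-1}-x^*}^2-\norm{p_k-x^*}^2 .
\]
The squared step lengths therefore sum to at most $R^2$. Cauchy--Schwarz and Lemma~\ref{lem:realize} give $\zeta^2\le4NR^2\le(CJm)^JR^2$ for a suitable $C=C(\delta)$.

\medskip
\emph{Proof of (b).} By conditioning on its random seed, we may assume that the algorithm is deterministic. Whenever a query returns a point $x$, we add the labels on $S(x)$ to the transcript.

Suppose that $x$ is the answer to a query $\varphi$ for $f_s$, and that $s'$ agrees with $s$ on $S(x)$. By Lemma~\ref{lem:local}, $x$ is a local minimizer of $f_{s'}+\varphi$, and hence a global one. The two sets of minimizers are convex and coincide near $x$, so $x$ has least norm in both. The answers for $f_s$ and $f_{s'}$ are therefore the same.

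Now let $s$ produce a given transcript, and let $S$ be the union of the sets $S(x)$ in it. Then $|S|<m^J$. By induction over the queries, a sharing produces this transcript if and only if it agrees with $s$ on $S$. By Lemma~\ref{lem:secret}, this event is independent of the root label. Hence the output $\hat x$ is independent of the root label, which is uniform on $\F_q$.

It remains to count the root labels for which a given $\hat x$ can succeed. The set $X^*=K_N$ is the simplex whose $q$ vertices are $\gamma_N$ plus $a_0$ times the basis vectors of the root slot. Measuring the distance from $x_0$ to its centroid and using \eqref{eq:clock},
\[
R^2\le\norm{w_0}^2+\norm{\gamma_N}^2+a_0^2/q\le(1+2\sigma)+65\sigma+\sigma=1+68\sigma .
\]
If $\norm{\hat x-x_\infty}\le(1-\delta)R$, then by Lemma~\ref{lem:realize} and \eqref{eq:amp},
\[
\norm{\hat x-p_N(s)}\le1-\delta+35\sigma\le\sqrt{1-\delta}-7\sigma\le a_0\sqrt{1-\delta}.
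\]
The middle inequality holds because $\sqrt{1-\delta}-(1-\delta)\ge\delta/3\ge42\sigma$. The mean squared distance from any point to $\ell$ vertices of the simplex is at least $a_0^2(1-1/\ell)$. So at most $1/\delta$ vertices lie within $a_0\sqrt{1-\delta}$ of $\hat x$. The vertex $p_N(s)$ is uniform and independent of $\hat x$, so the success probability is at most $1/(\delta q)\le\sigma/\delta\le\delta$.\qed

\section{Proofs of Corollaries~\ref{cor:length} and~\ref{cor:dim}}\label{app:cor}

Replacing $f$ by $\tau^2f(\cdot/\tau)$ and $x_0$ by $\tau x_0$ scales the GF and GD curves by $\tau$. Given $\eps\le1-\delta$, we scale the family of Theorem~\ref{thm:lower} so that $(1-\delta)R=\eps$. Then $R\le1$ and $R\le2\eps$. Therefore
\begin{equation}\label{eq:scaled}
Q_d(Z,\eps)\ge m^J/2\qquad\text{if }\ J\le m,\quad(4CJm)^J\le(Z/\eps)^2,\quad d\ge CJ^3m^2\log^3(2m).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:length}]
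The upper bound is Theorem~\ref{thm:upper}. For the lower bounds, take $m=\lfloor\Lambda^{1/J}/(4CJ)\rfloor$. When $m\ge J$ and $d$ is large enough, \eqref{eq:scaled} gives $Q_d(Z,\eps)\ge\frac12\Lambda\,(8CJ)^{-J}$.

For (a), let $J=\lceil3/c\rceil$. For large $\Lambda$ we have $m\ge J$, and the dimension required is $\mathcal O(\Lambda^{2/J}\log^3\Lambda)\le\Lambda^c$.

For (b), let $J=\lceil c\log\Lambda/\log\log\Lambda\rceil$. Then $m=(\log\Lambda)^{1/c-1+o(1)}$, which exceeds $J$ for large $\Lambda$ because $c<1/2$. The dimension required is $(\log\Lambda)^{1+2/c+o(1)}\le(\log\Lambda)^{3/c}$, and $(8CJ)^J=\Lambda^{c+o(1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
By \eqref{eq:trivial} and \eqref{eq:gbr}, every instance with $R\le1$ has $\zeta\le2C_d$. The upper bound then follows from Theorem~\ref{thm:upper}.

For the lower bound, take $\delta=\min\{1/2,1-\eps\}$, and let $m=J$ be the largest integer with $CJ^5\log^3(2J)\le d$. Then $J\log J=\Theta(d^{1/5}\log^{2/5}d)$, so \eqref{eq:scaled} gives $Q_d(\infty,\eps)\ge J^J/2>2^{d^{1/5}}$ for large $d$. All members of the family have the same optimal set, so revealing it changes nothing.
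\end{proof}

\end{document}
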